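\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\one}{\mathbf{1}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{REGROUP: A Curvature-Free Guarantee for\\ Subteam Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Subteam Replacement}: $s$ members leave a team of $t$ people in a social network, and $s$ newcomers must be chosen so that the new team resembles the old one under a random walk graph kernel. The best known guarantee, due to Li, Pi, Wu and Tong, is that greedy selection obtains a fraction $1-\kappa$ of the optimal score, where $\kappa$ is the supermodular curvature. This fraction is zero as soon as one useful candidate has no tie to the remaining team. We give a deterministic polynomial-time algorithm that is within a factor $O(s^2t)$ of the optimum whenever the kernel converges on the network, which the definition of $\kappa$ already requires. The factor does not depend on the curvature, the network size, the weights or the decay parameter. It improves to $O(s)$ when the walks are uniformly damped, and this is optimal under the Strongish Planted Clique Hypothesis. We also raise the fraction $1-\kappa$ to $2(1-\kappa)/(2-\kappa)$. This is the exact worst case of greedy selection, and it is optimal among polynomial-time algorithms under the Small-Set Expansion Hypothesis.
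\end{abstract}

\section{Introduction}
When several people leave a team together, their successors have to work well with the members who stay and with one another. Li, Pi, Wu and Tong \cite{reform} formalized this task as \textit{Subteam Replacement}. They score a set of newcomers by a function $g$ derived from a random walk graph kernel, and their algorithm \textsc{REFORM} adds the best newcomer one at a time. By showing that $g$ is supermodular and applying a theorem of Bai and Bilmes \cite{bai}, they bound its output $S^g$ against the optimal subteam $S^+$:
\begin{equation}\label{eq:old}
g(S^g)\ge(1-\kappa)\,g(S^+),
\end{equation}
where $\kappa$ is the supermodular curvature of $g$.

The curvature is determined by the worst candidate in the pool. If one candidate contributes only through ties to other candidates, then $\kappa=1$ and \eqref{eq:old} says nothing. The algorithm itself can also fail: we show that \textsc{REFORM} can be arbitrarily far from optimal when replacing two members of a team of three.

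General results on supermodular maximization do not repair this. The bound $1-\kappa$ is optimal for functions given by a value oracle \cite{bai}. The curvature-free algorithms of Chen et al.\ \cite{chen} need the function to be a sum of terms that each involve a bounded number of elements, while a single walk can involve the whole subteam. Long walks cannot simply be discarded, because near the radius of convergence they carry almost all of the score.

Our approach separates two situations. If the weight of walks in the optimal subteam decays quickly with their length, then individuals and pairs account for a good share of its score. If it decays slowly, then the subteam traps a Markov chain that we can construct from the network. We then find a good subteam by ranking candidates by the probability that the chain visits them.

This paper makes the following contributions:
\begin{itemize}
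\item \textbf{Curvature-Free Guarantee}. Our algorithm \textsc{REGROUP} is within a factor $150s^2t$ of the optimum, under only the convergence condition behind \eqref{eq:old}. To our knowledge, no polynomial-time guarantee depending only on $s$ and $t$ was known.
\item \textbf{Damped Walks}. If the row sums of the walk matrix are bounded away from $1$, we obtain the factors $O(s)$ and $O(n^{1/4+\epsilon})$ on networks of $n$ people.
\item \textbf{Exact Curvature Bound}. We replace $1-\kappa$ in \eqref{eq:old} by $2(1-\kappa)/(2-\kappa)$, which is larger for every $0<\kappa<1$.
\item \textbf{Lower Bounds}. Under the hypotheses stated in Section IV, the new curvature bound and the factor $O(s)$ are optimal. Moreover, neither the dependence on $t$ nor the convergence condition can be removed from the general guarantee.
\end{itemize}

\section{Problem Definition}
\begin{table}[ht]
\caption{Table of Symbols}
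\centering
\begin{tabular}{ll}
\toprule
Symbols & Definition\\ \midrule
$A$, $L$, $W$ & Adjacency, skill and skill pair relevance matrices\\
$T$, $S$, $R$ & Old team, leaving members, remaining members\\
$C$ & Pool of candidates\\
$n$, $l$, $t$, $s$ & Network size, number of skills, $|T|$, $|S|$\\ \midrule
$M$ & Walk matrix on the states $(R\cup C)\times T$\\
$g$, $S^+$ & Score and an optimal subteam\\
$\kappa$ & Supermodular curvature of $g$\\
$\rho$ & Spectral norm of $M$\\
$\delta$ & Largest row sum of $M$ within a feasible team\\
\bottomrule
\end{tabular}
\end{table}

We use the model of \cite{reform}, with the notation in Table I. The input is rational and consists of:
\begin{enumerate}
\item An undirected network on a set $V$ of $n$ people, with a symmetric non-negative adjacency matrix $A$ and a non-negative $n\times l$ skill matrix $L$.
\item A non-negative upper triangular $l\times l$ matrix $W$ and a decay parameter $c>0$.
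\item A team $T$, a nonempty subteam $S\subsetneq T$, and a pool $C\subseteq V\setminus T$ with $|C|\ge s$. We write $R=T\setminus S$ and call $X\subseteq C$ \emph{feasible} if $|X|=s$.
\end{enumerate}

For skills $i\le j$, let
\[
B_{ij}=\max\big(L[:,i]L[:,j]^\top,\;L[:,j]L[:,i]^\top\big)\odot A,
\]
where the maximum and the product $\odot$ are entrywise. The \emph{walk matrix}
\[
M=c\sum_{i\le j}W[i,j]\;B_{ij}[R\cup C,R\cup C]\otimes B_{ij}[T,T]
\]
is symmetric and non-negative. Its indices $(v,a)$ are called \emph{states}, and the $t$ states with first coordinate $v$ are the states of $v$. A walk is a sequence of states, and its weight is the product of the matrix entries along it. It \emph{visits} $v$ if it contains a state of $v$.

A subscript that is a person or a set of people restricts a vector or matrix to their states. Thus $M_U$ is a principal submatrix and $M_{UU'}$ is a block. We write $\one$ for an all-ones vector and $\|\cdot\|$ for the Euclidean or spectral norm. By the Perron--Frobenius theorem, the norm of a symmetric non-negative matrix is its largest eigenvalue, and this eigenvalue has a non-negative eigenvector.

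For feasible $X$, the kernel of \cite{reform} between the old and new teams is $t^{-4}\sum_{k\ge0}\one^\top M_{R\cup X}^k\one$. Their score pads smaller teams with isolated dummy nodes and subtracts the value of $R$. After dropping the factor $t^{-4}$, it is
\begin{equation}\label{eq:g}
g(X)=\sum_{k\ge1}\one^\top M_{R\cup X}^k\one-\sum_{k\ge1}\one^\top M_R^k\one .
\end{equation}
The curvature is the least $\kappa\in[0,1]$ such that, for all $v\in C$,
\begin{equation}\label{eq:kappa}
g(\{v\})\ge(1-\kappa)\big(g(C)-g(C\setminus\{v\})\big).
\end{equation}
This definition uses $g(C)$, whose series converge exactly when
\begin{equation}\label{eq:conv}
\rho:=\|M\|<1.
\end{equation}
We assume \eqref{eq:conv}, and we allow $\rho$ to be exponentially close to $1$. Finally, $\delta$ is the largest row sum of any $M_{R\cup X}$ with $X$ feasible. It may exceed $1$.

\begin{problem}{Subteam Replacement}
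\begin{description}
\item[Given:] $A,L,W,c,T,S,C$ satisfying \eqref{eq:conv};
\item[Find:] a feasible subteam $S^+$ maximizing $g$.
\end{description}
\end{problem}

An algorithm has \emph{factor} $\alpha$ if it returns a feasible $X$ with $g(X)\ge g(S^+)/\alpha$.

\emph{Remark.} On feasible sets, the kernel itself and the score without padding are both proportional to $g$ plus a non-negative constant. Every factor achieved for $g$ is therefore achieved for them too.

\section{Proposed Methodology}
We begin with two ways of rewriting the score. We then measure how much of it can be collected from individuals and pairs, treat the remaining case with a Markov chain, and combine the procedures.

\subsection{Structure of the Goodness Measure}
For nonempty $Y\subseteq C$, let $m(Y)\ge0$ be the total $M$-weight of the walks of positive length whose set of visited candidates is exactly $Y$. Put $m(\emptyset)=0$.

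\begin{lemma}\label{lm:expand}
\textsc{Walk expansion.} For all $X\subseteq C$,
\[
g(X)=\sum_{Y\subseteq X}m(Y),
\]
and these identities determine $m$ uniquely.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, $g(X)$ is the weight of the walks of positive length that stay in $R\cup X$ and visit $X$. Group them by the candidates they visit. Uniqueness follows by induction on $|Y|$.
\end{proof}

Let $m_1(X)$ and $m_2(X)$ be the sums of $m(Y)$ over the subsets $Y\subseteq X$ of size $1$ and $2$, respectively. Let $P(X)=m_1(X)+m_2(X)$.

The subtracted term in \eqref{eq:g} can be far larger than the score, so it helps to eliminate $R$ exactly. Define
\begin{align*}
\widetilde M&=M_C+M_{CR}(I-M_R)^{-1}M_{RC},\\
b&=\one+M_{CR}(I-M_R)^{-1}\one,\qquad D=\operatorname{diag}(b),\\
H&=I-D^{-1}(I-\widetilde M)D^{-1}.
\end{align*}

\begin{lemma}\label{lm:normal}
\textsc{Eliminating the remaining team.} The matrices $\widetilde M$ and $H$ are symmetric and non-negative, with $\|\widetilde M\|\le\rho$ and $\|H\|<1$. For all $X\subseteq C$,
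\begin{equation}\label{eq:normal}
g(X)=b_X^\top(I-\widetilde M_X)^{-1}b_X-t|X|=\sum_{k\ge1}\one^\top H_X^k\one .
\end{equation}
\end{lemma}
\begin{proof}
Symmetry is clear. Since $(I-M_R)^{-1}=\sum_{k\ge 0}M_R^k$ is non-negative, so is $\widetilde M$, and $b\ge\one$. Hence $H=I-D^{-2}+D^{-1}\widetilde MD^{-1}$ is non-negative.

The matrix $I-\widetilde M$ is a Schur complement of $I-M$. Thus $y^\top(I-\widetilde M)y$ is the minimum of $z^\top(I-M)z$ over all $z$ with $z_C=y$, which is at least $(1-\rho)\|y\|^2$. This gives $\|\widetilde M\|\le\rho$. It also shows that $I-H$ is positive definite, so $\|H\|<1$.

Block inversion gives
\begin{multline*}
\one^\top(I-M_{R\cup X})^{-1}\one\\
=\one^\top(I-M_R)^{-1}\one+b_X^\top(I-\widetilde M_X)^{-1}b_X .
\end{multline*}
Removing the walks of length zero yields the first equality in \eqref{eq:normal}. The second follows from $(I-H_X)^{-1}=D_X(I-\widetilde M_X)^{-1}D_X$.
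\end{proof}

\subsection{Selecting Single Members and Pairs}
\textsc{REFORM} builds $S^g$ in $s$ steps, each adding a candidate of largest marginal gain.

\begin{lemma}\label{lm:greedy}
\textsc{Sharp curvature bound.}
\[
g(S^g)\ \ge\ m_1(S^+)\ \ge\ \frac{2(1-\kappa)}{2-\kappa}\,g(S^+).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:expand}, the marginal gain of an unused candidate $v$ is always at least $m(\{v\})$. At step $i$, one of the $i$ candidates with the largest values $m(\{v\})$ is unused. So this step gains at least the $i$th largest value, and summing proves the first inequality.

Lemma~\ref{lm:expand} also gives
\begin{align*}
&\sum_{v\in S^+}\big(g(C)-g(C\setminus\{v\})\big)=\sum_{Y\subseteq C}|Y\cap S^+|\,m(Y)\\
&\qquad\ge\sum_{Y\subseteq S^+}|Y|\,m(Y)\ \ge\ 2g(S^+)-m_1(S^+).
\end{align*}
Summing \eqref{eq:kappa} over $S^+$, we get $m_1(S^+)\ge(1-\kappa)(2g(S^+)-m_1(S^+))$. This rearranges to the second inequality.
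\end{proof}

For pairs we use greedy matching, a classical device for dense subgraph and dispersion problems \cite{hrt}. The procedure \textsc{PairSelect} runs for $\lfloor s/2\rfloor$ rounds. Each round takes two unused candidates maximizing
\[
m(\{u,v\})=g(\{u,v\})-g(\{u\})-g(\{v\}).
\]
If $s$ is odd, it then adds any unused candidate. Call the result $S^p$.

\begin{lemma}\label{lm:pair}
\textsc{Quality of PairSelect.} We have $m_2(S^+)\le2(s-1)g(S^p)$. Consequently,
\begin{equation}\label{eq:P}
P(S^+)\le2s\max\{g(S^g),g(S^p)\}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is trivial for $s=1$, so let $s\ge2$. Let $\nu_i$ be the value of the pair taken in round $i$. A pair of larger value must contain one of the $2(i-1)$ candidates taken earlier. Hence $S^+$ contains at most $2(i-1)(s-1)$ such pairs.

Sort the pairs in $S^+$ by decreasing value and cut the list into groups of $2(s-1)$, the last possibly shorter. There are $\lceil s/4\rceil\le\lfloor s/2\rfloor$ groups, and all values in group $i$ are at most $\nu_i$. Since $\sum_i\nu_i\le g(S^p)$, the first claim follows. Adding $m_1(S^+)\le g(S^g)$ gives \eqref{eq:P}.
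\end{proof}

\begin{lemma}\label{lm:share}
\textsc{Share of individuals and pairs.} For feasible $X$,
\begin{align}
(1-\delta)\,g(X)&\le P(X),\label{eq:row}\\
\big(1-\min\{\rho,\|H_X\|\}\big)\,g(X)&\le s\,P(X).\label{eq:spec}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:row} we may assume $\delta<1$. Take a walk in $R\cup X$ that visits at least two candidates, and cut it when it first reaches a second candidate. The possible prefixes have total $M$-weight at most $m_2(X)$. From any state, the possible suffixes have total weight at most $\sum_{k\ge0}\delta^k$. Thus $g(X)\le m_1(X)+m_2(X)/(1-\delta)$.

For \eqref{eq:spec}, both expressions in \eqref{eq:normal} have the form
\begin{equation}\label{eq:form}
g(X)=\sum_{v\in X}\sigma_v+\sum_{k\ge1}z_X^\top N_X^kz_X
\end{equation}
with non-negative data. Here $(N,z,\sigma_v)$ is either $(\widetilde M,b,\|b_v\|^2-t)$ or $(H,\one,0)$. Expand \eqref{eq:form} into walks of $N$. The identity holds on all subsets of $C$. So by the uniqueness in Lemma~\ref{lm:expand}, the terms involving at most two candidates sum to $P(X)$.

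These terms include the $\sigma_v$, all walks of length one, and all walks of length two that start and end at states of the same candidate. Therefore
\begin{equation}\label{eq:short}
\sum_{v\in X}\sigma_v+z_X^\top N_Xz_X+\sum_{u,v\in X}\|N_{vu}z_u\|^2\le P(X).
\end{equation}
Let $y=N_Xz_X$. The terms of \eqref{eq:form} with $k\ge2$ sum to
\[
y^\top(I-N_X)^{-1}y\le\frac{\|y\|^2}{1-\|N_X\|}.
\]
By Cauchy--Schwarz,
\[
\|y\|^2=\sum_{v\in X}\Big\|\sum_{u\in X}N_{vu}z_u\Big\|^2\le s\sum_{u,v\in X}\|N_{vu}z_u\|^2 .
\]
With \eqref{eq:short}, this gives $(1-\|N_X\|)g(X)\le sP(X)$. The two choices of $N$ prove \eqref{eq:spec}.
\end{proof}

\subsection{Selecting a Whole Subteam by Random Walks}
Define
\[
\tau=\frac1{1-\|H_{S^+}\|}.
\]
Inequalities \eqref{eq:P} and \eqref{eq:spec} give the factor $2s^2\tau$, but $\tau$ can be arbitrarily large. We now construct a subteam whose score grows in proportion to $\tau$.

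Row sums of $H$ may exceed $1$, so we first apply Doob's $h$-transform. For states $x,y$, let
\[
h=(I-H)^{-1}\one,\qquad \Pi[x,y]=H[x,y]\,\frac{h(y)}{h(x)}.
\]
Then $h\ge\one$ and $Hh=h-\one$, so row $x$ of $\Pi$ sums to $1-1/h(x)$. This step relies on convergence on the whole network.

Fix an integer $J\ge1$ and put $\beta=1-1/J$. A \emph{run} from a state $x$ is the following random experiment:
\begin{itemize}
\item Draw a length $K\ge1$ with $\Pr[K=k]=\pi_k:=\beta^{k-1}/J$. Its mean is $J$, and $K=1$ when $J=1$.
\item Attempt $K$ steps from $x$ with transition probabilities $\Pi$. An attempted step from $y$ aborts the run with the missing probability $1/h(y)$.
\end{itemize}
Let $\ell_x(u)$ be the probability that the run visits the candidate $u$. The starting state counts, and so does a visit before an abort.

To compute it, solve the linear system $f_u=1$ on the states of $u$ and $f_u=\beta\Pi f_u$ on the other states. The solution is unique because all row sums of $\beta\Pi$ are below $1$. Then $\ell_x(u)=1$ on the states of $u$, and $\ell_x(u)=(\Pi f_u)(x)$ elsewhere.

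\begin{algorithm}
\caption{WalkSelect}
\Input{The matrix $H$ and the size $s$}
\Output{A feasible subteam $S^w$}
Compute $h$, $\Pi$ and $h_{\max}=\max_xh(x)$\;
\For{$J=1,2,4,\dots$ with $J\le h_{\max}$}{
Compute all probabilities $\ell_x(u)$ for this $J$\;
\For{each state $x\in C\times T$}{
$X_{x,J}\leftarrow$ the $s$ candidates with the largest $\ell_x(u)$, ties broken arbitrarily\;
}}
\textbf{return} the set $X_{x,J}$ with the largest score.
\end{algorithm}

\begin{lemma}\label{lm:walk}
\textsc{Quality of WalkSelect.} If $\tau\ge16s$, then
\[
g(S^w)\ge\frac{\tau}{150s}.
\]
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{REGROUP -- The Combined Algorithm}
\begin{algorithm}
\caption{REGROUP}
\Input{An instance of Problem 1}
\Output{A feasible subteam $S'$}
Compute $M$ and $H$\;
$S^g\leftarrow$ the output of \textsc{REFORM}\;
$S^p\leftarrow$ the output of \textsc{PairSelect}\;
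$S^w\leftarrow\textsc{WalkSelect}(H,s)$\;
\textbf{return} the best of $S^g$, $S^p$ and $S^w$.
\end{algorithm}

Algorithm 2 runs all three procedures, so it does not need to know $\tau$, $\rho$, $\delta$ or $\kappa$.

\begin{theorem}\label{th:main}
\textsc{Quality of REGROUP.} On every instance of Problem 1, the output $S'$ satisfies
\[
g(S')\ge\max\Big\{\frac1{150s^2t},\frac{1-\rho}{2s^2},\frac{1-\delta}{2s},\frac{2(1-\kappa)}{2-\kappa}\Big\}g(S^+).
\]
\end{theorem}
\begin{proof}
The fourth bound is Lemma~\ref{lm:greedy}. The second and third follow from \eqref{eq:P} together with \eqref{eq:spec} and \eqref{eq:row}, respectively.

For the first bound there are two cases. If $\tau<16s$, then \eqref{eq:spec} and \eqref{eq:P} give
\[
g(S^+)\le2s^2\tau\,g(S')\le32s^3g(S')\le150s^2t\,g(S').
\]
If $\tau\ge16s$, we use that $S^+$ has $st$ states. By \eqref{eq:normal} and Lemma~\ref{lm:walk},
\[
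g(S^+)\le st\sum_{k\ge1}\|H_{S^+}\|^k\le st\,\tau\le150s^2t\,g(S').\qedhere
\]
\end{proof}

In \textsc{Densest $k$-Subgraph} (D$k$S), one seeks $k$ vertices inducing the largest total edge weight.

\begin{corollary}\label{cor:dks}
If $\delta<1$, a factor $\alpha$ for edge-weighted D$k$S yields the factor $(1+\alpha)/(1-\delta)$ for Problem 1. In particular, for every fixed $\epsilon>0$, the factor $O(n^{1/4+\epsilon}/(1-\delta))$ is achievable in polynomial time.
\end{corollary}
\begin{proof}
Run the D$k$S algorithm with $k=s$ and weights $m(\{u,v\})$, and call its output $X$. Then $P(S^+)\le g(S^g)+\alpha g(X)$. By \eqref{eq:row}, the better of $S^g$ and $X$ has the stated factor. Unweighted D$k$S has a polynomial-time factor $O(n^{1/4+\epsilon})$ for every fixed $\epsilon>0$ \cite{bccfv}, and edge weights cost a further $O(\log n)$ \cite{fkp}.
\end{proof}

\begin{lemma}
\textsc{Time complexity of REGROUP.} Algorithm 2 runs in deterministic time polynomial in the input length.
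\end{lemma}
\begin{proof}
All matrices have order at most $nt$. The quantities $H$, $h$, $\ell_x(u)$ and $g(X)$ come from a bounded number of nested rational linear systems. They therefore have polynomial bit length and can be computed exactly in polynomial time. In particular, the number of values of $J$, at most $1+\log_2h_{\max}$, is polynomial. Each $J$ needs at most $n$ linear systems and $nt$ scores. The other two procedures need $O(n^2)$ scores.
\end{proof}

\section{Worst-Case Evaluation}
Our evaluation is theoretical, and it addresses two questions:
\begin{itemize}
\item \textit{Can the bounds be improved?} We match the curvature bound and the factor $O(s)$.
\item \textit{Is each ingredient needed?} We examine the dependence on $t$ and the condition \eqref{eq:conv}.
\end{itemize}

\subsection{Hypotheses and Instances}
\textit{SSEH.} We use the Small-Set Expansion Hypothesis \cite{rs} for regular weighted graphs. It states that for every $\xi>0$ there is $\psi>0$ for which the following task is NP-hard. The input is a symmetric non-negative matrix with unit row sums on an index set $C$, and $s=\psi|C|$. One must decide whether some principal $s\times s$ submatrix has entry sum at least $(1-\xi)s$, or all have entry sum at most $\xi s$.

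\textit{SPCH.} The Strongish Planted Clique Hypothesis \cite{mrs} states that, for some $\psi\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a planted $\lceil n^\psi\rceil$-clique, with error at most $1/3$ in each case. Under SPCH, no polynomial-time algorithm has factor $o(k)$ for D$k$S \cite[Theorem 2]{mrs}. Likewise, none has factor $2^{o(k)}$ for \textsc{Densest $k$-Subhypergraph}, which asks for $k$ vertices containing the most hyperedges \cite[Theorem 15]{mrs}.

\textit{Graph instances.} Let $Q$ be a nonzero symmetric non-negative matrix on $\{r\}\cup C$ with $Q[r,r]=0$. Form a team from $r$, a person $r'$ and $s-1$ isolated people, and let $R=\{r\}$. The ties are those of $Q$ and a unit tie between $r$ and $r'$. There is one skill, which everyone has at level $1$, and $W=[1]$. Then $t=s+1$ and $M=cQ\otimes A[T,T]$, so
\[
g(X)=2\sum_{k\ge1}c^k\,\one^\top Q_{\{r\}\cup X}^k\one .
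\]
Let $q(X)$ be the entry sum of $Q_{\{r\}\cup X}$. Let $d_v$ be the sum of row $v$ of $Q$, and put $\eta=c\max_vd_v$.

\begin{lemma}\label{lm:gadget}
If $\eta<1$, then $\rho,\delta\le\eta$ and
\[
2c\,q(X)\le g(X)\le\frac{2c\,q(X)}{1-\eta}.
\]
If also $d_v>0$ for all $v\in C$, then
\[
1-\kappa\ge(1-\eta)^2\min_{v\in C}\frac{Q[r,v]}{d_v}.
\]
\end{lemma}
\begin{proof}
All row sums of $cQ$ and of $M$ are at most $\eta$, which gives the first claims. For the last, note that $g(\{v\})\ge4cQ[r,v]$. A walk of $cQ$ of positive length that visits $v$ contains a step into or out of $v$. These steps have total weight at most $2cd_v$. The possible parts before such a step have total weight at most $1/(1-\eta)$, and so do the parts after it. Hence $g(C)-g(C\setminus\{v\})\le4cd_v/(1-\eta)^2$.
\end{proof}

\subsection{Optimality of the Bounds}
\begin{theorem}\label{th:tight}
Fix $\kappa_0,\delta_0\in(0,1)$ and $\epsilon>0$, and let $\alpha_0=2(1-\kappa_0)/(2-\kappa_0)$.
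\begin{enumerate}
\item[(a)] For every even $s$, some instance with $t=s+1$ and $\kappa\le\kappa_0$ has $g(S^g)<(\alpha_0+\epsilon)g(S^+)$.
\item[(b)] Under SSEH, it is NP-hard to obtain a fraction $\alpha_0+\epsilon$ of the optimum on instances with $\kappa\le\kappa_0$.
\item[(c)] A factor $\alpha$ on instances with $l=1$, $t=s+1$ and $\rho,\delta\le\delta_0$ yields the factor $\alpha/(1-\delta_0)$ for D$k$S with $k=s$. Under SPCH, no polynomial-time algorithm has factor $o(s)$ on these instances.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\omega_0=(1-\kappa_0)/\kappa_0$, so that
\[
\frac{\omega_0}{\omega_0+1}=1-\kappa_0,\qquad\frac{2\omega_0}{2\omega_0+1}=\alpha_0.
\]
Take rationals $\omega'>\omega>\omega_0$ with $2\omega'/(2\omega+1)<\alpha_0+\epsilon$. In (a) and (b), every candidate will satisfy $Q[r,v]/d_v\ge\omega/(\omega+1)$. Lemma~\ref{lm:gadget} then gives $\kappa\le\kappa_0$ once $\eta$ is a small enough constant.

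(a) Use $s$ candidates whose only tie is to $r$, with weight $\omega'$. Add $s/2$ couples. The two members of a couple share a unit tie, and each has a tie of weight $\omega$ to $r$. As $c\to0$, $g/(2c)$ tends to $q$. Since $\omega'>\omega$, for small $c$ \textsc{REFORM} takes the first $s$ candidates, for which $q=2s\omega'$. The couples have $q=s(2\omega+1)$.

(b) Let $Q_C$ be the SSEH matrix, and tie every candidate to $r$ with weight $\omega$. In the first case of SSEH, $g(S^+)\ge2cs(2\omega+1-\xi)$. In the second, $g(S^+)\le2cs(2\omega+\xi)/(1-\eta)$. For small constants $\xi$ and $\eta$, the second bound is less than $\alpha_0+\epsilon$ times the first. The score of the returned subteam therefore separates the cases.

(c) Let $Q_C$ be the adjacency matrix of the D$k$S instance, and give $r$ no ties to $C$. Choose $c$ so that $\eta\le\delta_0$. Then $q(X)$ is twice the induced edge weight, and Lemma~\ref{lm:gadget} applies.
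\end{proof}

Letting $\kappa_0\to1$ and $\epsilon\to0$ in (a) shows that \textsc{REFORM} has no finite factor even for $s=2$ and $t=3$. Part (c) and Corollary~\ref{cor:dks} show that, for $\delta$ bounded away from $1$, Problem 1 and edge-weighted D$k$S reduce to each other with only a constant loss.

\subsection{Necessity of the Ingredients}
\begin{theorem}\label{th:need}
\leavevmode
\begin{enumerate}
\item[(a)] Under SPCH, no polynomial-time algorithm for Problem 1 has a factor $2^{o(s)}$ that depends on $s$ alone.
\item[(b)] If \eqref{eq:conv} is weakened to $\|M_{R\cup X}\|<1$ for all feasible $X$, then achieving the factor $2^n$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a hypergraph on $C$ with a nonempty family $\mathcal E$ of hyperedges, and let $k=s$. We may assume $1\le|e|\le s$ for all $e\in\mathcal E$. Build an instance as follows:
\begin{itemize}
\item $R$ consists of $r$ and two people $a_e,a'_e$ for each $e$. The subteam $S$ consists of $s$ isolated people.
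\item Unit ties join any two distinct people in $\{r\}\cup C$, and join $a_e$ to $a'_e$.
\item Each $e$ is a skill, held at level $1$ by $e\cup\{r,a_e,a'_e\}$ and by nobody else.
\item $c=1$, and $W$ is diagonal with $W[e,e]=\theta_e/|e|$. Here $\theta_e=\Lambda/(\Lambda+2|e|+2)$ and $\Lambda=2^{s+2}s^2|\mathcal E|$.
\end{itemize}
The matrix $M$ is block diagonal, with two nonzero blocks for each $e$. The block on $\{a_e,a'_e\}^2$ has row sums $\theta_e/|e|$ and contains no candidate. The block on $(e\cup\{r\})\times\{a_e,a'_e\}$ has row sums $\theta_e$. So \eqref{eq:conv} holds.

If $e\subseteq X$, the second block contributes $2(|e|+1)\theta_e/(1-\theta_e)=\Lambda$ to $g(X)$. Otherwise its restriction to $R\cup X$ has at most $2|e|$ states and row sums at most $1-1/|e|$, so it contributes at most $2s^2$. Writing $E(X)$ for the number of hyperedges inside $X$, we obtain
\[
E(X)\le g(X)/\Lambda\le E(X)+2^{-s-1}.
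\]
The maximum of $E$ over feasible sets is at least $1$. So a factor $\alpha\le2^s$ for $g$ gives the factor $2\alpha$ for \textsc{Densest $k$-Subhypergraph}.

(b) To decide whether a graph has a clique of size $s\ge2$, use the graph instance in which $Q_C$ is its adjacency matrix and $r$ has no ties to $C$. Set $c=(1-\zeta)/(s-1)$ with $\zeta=2^{-n-2}s^{-2}$. Every feasible team has row sums at most $1-\zeta$, so the weakened condition holds.

A clique has score $2s(1-\zeta)/\zeta>2^n\cdot4s^3$. If a feasible $X$ is not a clique, each of its vertices has degree below $s-1$ in $X$ or is adjacent to such a vertex. So $Q_X^2$ has row sums at most $(s-1)^2-1$. It follows that $\|cQ_X\|\le1-1/(2s^2)$ and $g(X)\le4s^3$. An algorithm with factor $2^n$ must therefore return a clique whenever one exists.
\end{proof}

\section{Related Work}
\textbf{Team Replacement.} Kernel-based replacement of one member was introduced in \cite{teamrep}. The subteam problem, its kernel and the bound \eqref{eq:old} are from \cite{reform}. \textsc{GENIUS} \cite{genius} replaces the kernel with learned embeddings, and it does not aim at an approximation guarantee for the kernel score. We keep the objective of \cite{reform} and strengthen its guarantee.

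\textbf{Supermodular Maximization.} Bai and Bilmes \cite{bai} proved the bound $1-\kappa$ and its optimality for general functions. Sviridenko, Vondr\'ak and Ward \cite{svw} gave a related bound for monotone functions of bounded curvature. Lemma~\ref{lm:greedy} passes this barrier by using the non-negativity of $m$. Chen et al.\ \cite{chen} observed that single-element greedy selection can have an unbounded factor. For sums of non-negative supermodular terms on at most $d$ elements each, they obtained the factors $O(s^{d-1})$ and $O(n^{(d-1)/2})$ in time $O(n^{d+1})$. The instances in Theorem~\ref{th:need}(a) can require $d=s$, where this time exceeds that of enumeration. Since $I-M$ is a Stieltjes matrix, our problem is also related to the sparse quadratic programs of \cite{ag,lagk}. Those works use supermodularity to derive convex formulations.

\textbf{Dense Subgraphs.} Greedy matching \cite{hrt}, the D$k$S algorithms \cite{fkp,bccfv} and the hardness results of \cite{mrs} are used here as known tools. Our part is their connection to the kernel score.

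\textbf{Local Clustering.} Ranking vertices by a random walk from a seed goes back to Spielman and Teng \cite{st} and Andersen, Chung and Lang \cite{acl}. Bounds on the probability of staying in a set are central there and in \cite{ogt}. \textsc{WalkSelect} borrows this idea. Those works bound conductance and may exceed the size of the target set. Here the budget is exact and counts people rather than states, and the score is a sum of unnormalized walk weights.

\section{Conclusion}
We have shown that \textit{Subteam Replacement} admits (1) the factor $O(s^2t)$ with no assumption on curvature, (2) the factor $O(s)$ for damped walks, and (3) the fraction $2(1-\kappa)/(2-\kappa)$ in terms of curvature. The last two are optimal under SPCH and SSEH, respectively. We have not determined the best general factor: for $t=s+1$, our conditional lower bound is linear in $s$ and our upper bound is cubic. \textsc{REGROUP} also solves linear systems over the whole pool, so it is slower than \textsc{REFORM}, and we have not tested it empirically.

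\appendix
\textbf{Proof of Lemma~\ref{lm:walk}.}
\begin{proof}
Let $\lambda=\|H_{S^+}\|=1-1/\tau$. Since $h$ is positive and $Hh\le(1-1/h_{\max})h$, we have $\lambda\le\|H\|\le1-1/h_{\max}$. Hence $\tau\le h_{\max}$. As $\tau\ge16s$, the algorithm tries a power of two $J$ with
\[
\frac{\tau}{32s}<J\le\frac{\tau}{16s}.
\]
Fix this $J$, write $X_x=X_{x,J}$, and put $\varepsilon=J/\tau\le1/(16s)$.

Let $\phi\ge0$ be a unit eigenvector of $H_{S^+}$ for $\lambda$. Let $\Gamma$ be the set of walks $\gamma=(x_0,\dots,x_k)$ with $k\ge1$ on the states of $S^+$. Write $w(\gamma)$ for the $H$-weight of $\gamma$ and $\bar\gamma$ for its reversal. Define two measures on $\Gamma$:
\begin{align*}
\mu(\gamma)&=\pi_k\,\phi(x_0)\,w(\gamma)\,\phi(x_k),\\
p(\gamma)&=\pi_k\,\phi(x_0)^2\,w(\gamma)\,\frac{h(x_k)}{h(x_0)}.
\end{align*}
Start a run from a state $x$ drawn with probability $\phi(x)^2$. The ratios of $h$ telescope along a walk, so $p(\gamma)$ is the probability that this run is not aborted and traces exactly $\gamma$. In particular, $p(\Gamma)\le1$. The symmetry of $H$ gives
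\begin{equation}\label{eq:rev}
\mu(\gamma)=\mu(\bar\gamma)=\sqrt{p(\gamma)\,p(\bar\gamma)} .
\end{equation}

\textsc{Step 1 -- runs rarely leave $S^+$.} Since $\lambda^k\ge1-k/\tau$ and $K$ has mean $J$,
\begin{equation}\label{eq:mass}
\mu(\Gamma)=\sum_{k\ge1}\pi_k\,\phi^\top H_{S^+}^k\phi=\sum_{k\ge1}\pi_k\lambda^k\ge1-\varepsilon .
\end{equation}
Reversal is a bijection of $\Gamma$. By \eqref{eq:rev} and the inequality of arithmetic and geometric means,
\[
p(\Gamma)=\sum_{\gamma\in\Gamma}\frac{p(\gamma)+p(\bar\gamma)}2\ge\mu(\Gamma)\ge1-\varepsilon .
\]
Let $\varepsilon_x$ be the probability that a run from $x$ visits a candidate outside $S^+$. Such a run does not trace a walk in $\Gamma$, so
\begin{equation}\label{eq:leak}
\sum_x\phi(x)^2\varepsilon_x\le1-p(\Gamma)\le\varepsilon .
\end{equation}

\textsc{Step 2 -- runs rarely leave the selected set.} Suppose $u\in S^+\setminus X_x$. Both sets have size $s$, so there is some $u'\in X_x\setminus S^+$. The selection rule gives
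\[
\ell_x(u)\le\ell_x(u')\le\varepsilon_x .
\]
Let $\mathcal B\subseteq\Gamma$ consist of the walks that visit a candidate outside $X_{x_0}$, where $x_0$ is the first state of the walk. Such a candidate lies in $S^+\setminus X_{x_0}$. A union bound and \eqref{eq:leak} give
\[
p(\mathcal B)\le\sum_x\phi(x)^2\sum_{u\in S^+\setminus X_x}\ell_x(u)\le s\varepsilon\le\frac1{16}.
\]

\textsc{Step 3 -- removing the transform.} A likely run can have very small $H$-weight, because $h$ can vary greatly along it. We therefore pass from $p$ to $\mu$, which does not involve $h$. By \eqref{eq:rev} and Cauchy--Schwarz,
\[
\mu(\mathcal B)=\sum_{\gamma\in\mathcal B}\sqrt{p(\gamma)p(\bar\gamma)}\le\sqrt{p(\mathcal B)\,p(\Gamma)}\le\frac14 .
\]
Let $\mathcal D\subseteq\Gamma$ consist of the walks with $\phi(x_k)\le\phi(x_0)$. Every walk or its reversal lies in $\mathcal D$. So \eqref{eq:rev} and \eqref{eq:mass} give $\mu(\mathcal D)\ge(1-\varepsilon)/2\ge15/32$, and therefore
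\[
\mu(\mathcal D\setminus\mathcal B)\ge\frac7{32}.
\]

\textsc{Step 4 -- bounding the score.} For $\gamma\in\mathcal D$ we have $\mu(\gamma)\le\phi(x_0)^2w(\gamma)/J$, since $\pi_k\le1/J$. The walks in $\mathcal D\setminus\mathcal B$ that start at $x$ have positive length and stay on the states of $X_x$. By \eqref{eq:normal}, their total $H$-weight is at most $g(X_x)$. Hence
\[
\frac7{32}\le\frac1J\sum_x\phi(x)^2\,g(X_x)\le\frac{g(S^w)}J .
\]
We conclude that
\[
g(S^w)\ge\frac{7J}{32}>\frac{7\tau}{1024s}>\frac{\tau}{150s}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{reform} Z. Li, X. Pi, M. Wu, and H. Tong, ``REFORM: Fast and adaptive solution for subteam replacement,'' arXiv:2101.11070, 2021.
\bibitem{bai} W. Bai and J. A. Bilmes, ``Greed is still good: Maximizing monotone submodular+supermodular functions,'' arXiv:1801.07413, 2018.
\bibitem{chen} X. Chen, X. Hu, C. Wang, and Q. Ye, ``Supermodular maximization with cardinality constraints,'' arXiv:2510.19191, 2025.
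\bibitem{hrt} R. Hassin, S. Rubinstein, and A. Tamir, ``Approximation algorithms for maximum dispersion,'' \emph{Oper. Res. Lett.}, vol.~21, 1997.
\bibitem{bccfv} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige, and A. Vijayaraghavan, ``Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph,'' in \emph{STOC}, 2010.
\bibitem{fkp} U. Feige, G. Kortsarz, and D. Peleg, ``The dense $k$-subgraph problem,'' \emph{Algorithmica}, vol.~29, 2001.
\bibitem{rs} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{STOC}, 2010.
\bibitem{mrs} P. Manurangsi, A. Rubinstein, and T. Schramm, ``The strongish planted clique hypothesis and its consequences,'' arXiv:2011.05555, 2020.
\bibitem{teamrep} L. Li, H. Tong, N. Cao, K. Ehrlich, Y.-R. Lin, and N. Buchler, ``Replacing the irreplaceable: Fast algorithms for team member recommendation,'' arXiv:1409.5512, 2014.
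\bibitem{genius} C. Hu, Q. Zhou, and H. Tong, ``GENIUS: A novel solution for subteam replacement with clustering-based graph neural network,'' arXiv:2211.04100, 2022.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' arXiv:1311.4728, 2013.
\bibitem{ag} A. Atamt\"urk and A. G\'omez, ``Strong formulations for quadratic optimization with M-matrices and indicator variables,'' \emph{Math. Program.}, vol.~170, 2018.
\bibitem{lagk} P. Liu, A. Atamt\"urk, A. G\'omez, and S. K\"u\c{c}\"ukyavuz, ``Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators,'' arXiv:2404.04236, 2024.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
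\bibitem{acl} R. Andersen, F. Chung, and K. Lang, ``Local graph partitioning using PageRank vectors,'' in \emph{FOCS}, 2006.
\bibitem{ogt} S. Oveis Gharan and L. Trevisan, ``Approximating the expansion profile and almost optimal local graph clustering,'' in \emph{FOCS}, 2012.
\end{thebibliography}

\end{document}
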